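# MULTIPLICATIVE CENSORING: HOW ROUGH CAN THE WAVELET BE? SHARP CONDITIONS AND LOWER BOUNDS UNDER THE $L_p$-RISK

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Abbaszadeh, Chesneau and Doosti estimate the $m$-th derivative of a multiplicatively censored density with wavelets of class $\mathcal C^{m+1}$. We determine how far this hypothesis can be weakened, over Besov balls $B^s_{r,q}$ with $s$ between $1/r$ and the number of vanishing moments. Their estimators make sense whenever the $(m+1)$-th derivative of the wavelet is integrable. Let $\gamma$ be the supremum of the $u$ for which this derivative is in $L_u$. The linear estimator keeps its $L_p$ rate if and only if $\gamma>\max(p,2)$. Under this condition, hard thresholding attains the slower of its usual rate and $n^{-(m+1)(\gamma-2)/(2m+3)}$, up to a factor $n^{o(1)}$. For $\gamma\le2$ its risk does not tend to zero. Clipping the summands restores the usual exponents for every $p$ once $\gamma>2$. Without a square integrable $(m+1)$-th derivative, no estimator of an interior scaling coefficient converges uniformly at rate $n^{-1/2}$, and we find the best possible exponent. For $m=0$, the four-tap Daubechies wavelet lies exactly on the boundary $\gamma=2$.

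**Key-Words:**

- *multiplicative censoring; density derivatives; wavelet regularity; lower bounds; heavy tails; Besov balls.*

**AMS Subject Classification:**

- 62G07, 62G20, 42C40.

## 1. INTRODUCTION

In the multiplicative censoring model of Vardi [22], the data are

$$Y_i=U_iX_i,\qquad i\in\{1,\dots,n\}.\tag{1.1}$$

The $U_i$ are uniform on $[0,1]$, the $X_i$ have an unknown density $f$ supported in $[0,1]$, and all these variables are independent. The density of $Y_1$ is $g(x)=\int_x^1f(y)y^{-1}dy$. The target is $h=f^{(m)}$ for an integer $m\ge0$. Throughout,

$$\nu=m+1,\qquad D=2m+3.$$

Building on [1] and [20], Abbaszadeh, Chesneau and Doosti [2] bounded the $L_p$-risks of a linear and a hard thresholding wavelet estimator of $h$. Their empirical coefficients evaluate the $\nu$-th derivative of the wavelet at the data. They take Daubechies wavelets with $N>10(m+1)$, which makes this derivative continuous. Later treatments of the model also rely on smooth functions, such as Laguerre bases [4] or kernels built from the Mellin transform [5]. We know of no result that says how much regularity is necessary.

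This paper answers that question. The derivative of a rough wavelet can have a power-law tail, whose index $\gamma$ depends on the wavelet only. The empirical coefficients are then heavy-tailed, although the data and their density are bounded. We give the risk exponents of both estimators of [2] in terms of $\gamma$. We show that no monotone term-by-term rule avoids the resulting loss while remaining adaptive, and that clipping avoids it when $\gamma>2$. We then prove a minimax lower bound for the coefficients themselves, valid for all estimators. Its exponent involves the whole scale of $L_u$-Sobolev exponents of the wavelet.

Two standard wavelets show the size of these effects when $m=0$.

- With the four-tap Daubechies wavelet, the MISE is infinite. For $p<2$ the linear estimator loses exactly a logarithmic factor, while the risk of hard thresholding does not tend to zero for any threshold constant.
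- With the six-tap coiflet, the linear estimator keeps the MISE rate of [2], while hard thresholding is slower than $n^{-1/15}$ at every density of the class.

Several earlier ideas are used. The effect of heavy-tailed regression errors on thresholding is studied in [10] and [3], which are the closest antecedents of Theorems 4.2 and 4.3. The description of wavelet regularity by matrix products comes from [9], [23] and [15], and power tails for random affine recursions from [17] and [13]. Truncated means are a classical remedy for heavy tails; see, e.g., [7]. Theorem 4.5 follows the modulus-of-continuity approach of [11], and its part (a) is in the spirit of [21]. Linear functionals under multiplicative noise are treated in [6] and [16] under Hilbertian smoothness conditions, which are analogous to our case $r=2$.

Section 2 fixes the wavelets and the function classes, and Section 3 defines the estimators. Section 4 states the results, Section 5 works out examples, and Section 6 contains the proofs.

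## 2. WAVELETS AND BESOV BALLS

### 2.1. Wavelets

Let $\phi$ and $\psi$ be the scaling function and the wavelet of a real orthonormal multiresolution analysis of $L_2(\mathbb R)$. Both are assumed bounded and supported in $[0,L]$, and $\psi$ has exactly $N$ vanishing moments. Thus

$$\phi(x)=\sum_ka_k\phi(2x-k),\qquad \sum_ka_kz^k=2\Big(\frac{1+z}2\Big)^Nb(z),\qquad b(1)=1,\quad b(-1)\ne0 .$$

For $\chi\in\{\phi,\psi\}$ write $\chi_{j,k}=2^{j/2}\chi(2^j\cdot-k)$. We fix $\tau$ with $2^\tau\ge8L$ and use the levels $j\ge\tau$. Sums over $k$ run over the functions whose support meets $[0,1]$. An index $k$ is *interior* if $2^{-j}[k,k+L]\subset[1/4,3/4]$. At least $2^j/4$ indices of level $j$ are interior.

Let $\sigma(u)=\sup\{t:\phi\in B^t_{u,u}(\mathbb R)\}$ be the $L_u$-Sobolev exponent of $\phi$. It is a concave function of $1/u$ with values in $[0,N]$. If $b^{[j]}$ is the coefficient sequence of $b(z)b(z^2)\cdots b(z^{2^{j-1}})$, then (see [23])

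$$\sigma(u)=N-1+\frac1u-\lim_{j\to\infty}\frac1j\log_2\|b^{[j]}\|_{\ell_u}.\tag{2.1}$$

When $\phi\in\mathcal C^m$ and $\phi^{(m)}$ is absolutely continuous, we set

$$\gamma=\sup\{u\ge1:\ \phi^{(\nu)}\in L_u\}.$$

The setting of [2] has $\gamma=\infty$. By Proposition 6.1, $\gamma>1$, and $\gamma>2$ is equivalent to $\phi^{(\nu)}\in L_2$.

### 2.2. Besov balls

Let $r,q\in[1,\infty]$ and $s>1/r$. We denote by $\mathcal F=\mathcal F^s_{r,q}(M)$ the set of densities $f\in\mathcal C^m(\mathbb R)$ supported in $[0,1]$ with $\|f^{(m)}\|_{B^s_{r,q}(\mathbb R)}\le M$. For these densities $h$ is Hölder continuous and vanishes outside $(0,1)$. Hence assumptions (A1)–(A3) of [2] hold, and in particular $g\le C$.

Fix a $\mathcal C^\infty$ density $f_*$ supported in $(0,1)$, equal to $1$ on $[1/8,7/8]$. It belongs to every Besov space, and we always take $M\ge2\|f_*^{(m)}\|_{B^s_{r,q}}$.

Put $c_{j,k}=\int h\phi_{j,k}$ and $d_{j,k}=\int h\psi_{j,k}$. If $s<N$, the vanishing moments alone give (see [14, Chapter 9])

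$$\Big(\sum_k|d_{j,k}|^r\Big)^{1/r}\le C2^{-j(s+1/2-1/r)}.\tag{2.2}$$

Since $f$ is extended by zero, we need no boundary correction. Our lower bounds use only wavelets supported inside $(0,1)$, so they do not depend on this choice.

## 3. ESTIMATORS

### 3.1. Empirical coefficients

Let $\chi\in\mathcal C^m$ have compact support, with $\chi^{(m)}$ absolutely continuous. Conditionally on $X_1$, the derivative of $y\chi^{(m)}(y)$ at $Y_1$ has mean $\chi^{(m)}(X_1)$. Therefore

$$\frac{(-1)^m}n\sum_{i=1}^n\big(\chi^{(m)}(Y_i)+Y_i\chi^{(\nu)}(Y_i)\big)\tag{3.1}$$

is an unbiased estimator of $\int h\chi$. Applied to $\phi_{j,k}$ and $\psi_{j,k}$, it gives the estimators $\hat c_{j,k}$ and $\hat d_{j,k}$ of [2]. With $\chi=\phi$ or $\psi$, they equal

$$\frac{2^{j(\nu+1/2)}}n\sum_{i=1}^nW_i,\qquad W_i=(-1)^m\big(2^{-j}\chi^{(m)}(2^jY_i-k)+Y_i\chi^{(\nu)}(2^jY_i-k)\big).\tag{3.2}$$

Set $n_j=n2^{-j}$ and $B_j=\sqrt{n_j/\ln n}$. The *clipped* coefficients $\tilde c_{j,k}$ and $\tilde d_{j,k}$ are obtained by replacing $W_i$ in (3.2) by $\overline W_i=\max(-B_j,\min(W_i,B_j))$.

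### 3.2. Main estimators

The estimators of [2] are

$$\hat h_j=\sum_k\hat c_{j,k}\phi_{j,k},\qquad \hat h_{hard}=\hat h_\tau+\sum_{j=\tau}^{j_1}\sum_k\hat d_{j,k}\mathbf 1_{\{|\hat d_{j,k}|\ge\lambda_j\}}\psi_{j,k},$$

where $2^{j_1}\asymp(n/\ln n)^{1/D}$ and $\lambda_j=\kappa2^{j\nu}\sqrt{\ln n/n}$. Their clipped versions are denoted by $\tilde h_j$ and $\tilde h_{hard}$.

More generally, we call $\hat h$ a *monotone rule* if $\int\hat h\psi_{j,k}=T_{n,j,k}(\hat d_{j,k})$ for all $j\ge\tau$ and all $k$, with nonrandom nondecreasing functions $T_{n,j,k}$. This covers linear shrinkage, and hard or soft thresholding with arbitrary deterministic thresholds and cut-off level.

## 4. RESULTS

We use two assumptions.

**(B1)** $\phi\in\mathcal C^m$ and $\phi^{(m)}$ is absolutely continuous.

**(B2)** $1/r<s<N$.

For $1\le p<\infty$, let $\mathcal R(\hat h,f)=\mathbb E\int_0^1|\hat h-h|^p$ and $\mathcal R(\hat h,\mathcal F)=\sup_{f\in\mathcal F}\mathcal R(\hat h,f)$. Set

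$$s_*=\min\Big(s,\ s-\frac1r+\frac1p\Big),\qquad \alpha=\min\Big(\frac s{2s+D},\ \frac{s-1/r+1/p}{2s-2/r+D}\Big),\qquad\omega=\frac{\nu(\gamma-2)}D .$$

The rates of [2] are $n^{-ps_*/(2s_*+D)}$ for the linear estimator and, up to logarithms, $n^{-p\alpha}$ for hard thresholding.

**Theorem 4.1** (linear estimator). *Assume (B1) and (B2), and let $\mathcal R_n^{lin}=\inf_{j\ge\tau}\mathcal R(\hat h_j,\mathcal F)$. Then $\mathcal R_n^{lin}=O(n^{-ps_*/(2s_*+D)})$ if and only if $\gamma>\max(p,2)$. In the other cases the following holds.*

*(a) If $p\ge\gamma$, then $\mathcal R_n^{lin}=\infty$ for every $n$.*

*(b) If $p<\gamma\le2$, then $\mathcal R_n^{lin}=n^{-ps_*\beta/(s_*+\nu+\beta)+o(1)}$, where $\beta=1-1/\gamma$.*

*(c) If $p<\gamma=2$, then $\mathcal R_n^{lin}\ge c(\ln n/n)^{ps_*/(2s_*+D)}$. For $m=0$ and the four-tap Daubechies wavelet, this is the exact order.*

**Theorem 4.2** (hard thresholding). *Assume (B1) and (B2).*

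*(a) Let $\gamma<\infty$. For every $f\in\mathcal F$ and every $\kappa>0$, there is $c>0$ such that, for large $n$,*

$$\mathcal R(\hat h_{hard},f)\ge\begin{cases}c,&\gamma\le2,\\ c\,n^{-\omega}(\ln n)^{-\gamma},&\gamma>2.\end{cases}$$

*If $p\ge\gamma$, this risk is infinite for large $n$.*

*(b) If $\gamma>\max(p,2)$ and $\kappa$ is large enough, then*

$$\mathcal R(\hat h_{hard},\mathcal F)=n^{-\min(p\alpha,\,\omega)+o(1)}.$$

The next result shows that other thresholds cannot remove the term $n^{-\omega}$ without giving up adaptivity.

**Theorem 4.3** (all monotone rules). *Assume (B1), $2\le\gamma<\infty$ and $0<s<N$. Let $\hat h$ be a monotone rule with $\mathcal R(\hat h,\mathcal F^s_{\infty,\infty}(M))\le n^{-ps/(2s+D)+o(1)}$. Then*

$$\mathcal R(\hat h,f_*)\ge n^{-\frac{ps+(\gamma-2)(s+\nu)}{2s+D}-o(1)}.$$

**Remark 4.1.** The exponent tends to $\omega$ as $s\to0$. So a monotone rule that attains the exponents of [2] on all Hölder balls of small order has risk at least $n^{-\omega-o(1)}$ at the smooth density $f_*$. When $\gamma=2$, no monotone rule attains these exponents on two Hölder balls of different orders below $N$.

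**Theorem 4.4** (clipping). *Assume (B1), (B2) and $\gamma>2$. For $2^j\le\sqrt n$, every $u\ge1$ and all large $\kappa$, uniformly over $\mathcal F$,*

$$\mathbb E|\tilde d_{j,k}-d_{j,k}|^u\le C\big(2^{j\nu}/\sqrt n\big)^u,\qquad \mathbb P\big(|\tilde d_{j,k}-d_{j,k}|>\lambda_j/4\big)\le2n^{-c\kappa},\tag{4.1}$$

*and the same holds for $\tilde c_{j,k}$. For every $p\ge1$, with $2^{j_0}\asymp n^{1/(2s_*+D)}$ and $\kappa$ large enough,*

$$\mathcal R(\tilde h_{j_0},\mathcal F)\le Cn^{-ps_*/(2s_*+D)},\qquad\mathcal R(\tilde h_{hard},\mathcal F)\le C(\ln n/n)^{p\alpha}.$$

*The last bound is to be multiplied by $(\ln n)^p$ when $2rs=D(p-r)$.*

Inequalities of the form (4.1) are the statistical input of both theorems of [2]. Our last theorem shows that no coefficient estimator satisfies them when $\phi$ is outside the Sobolev space $H^\nu$. It needs neither (B1) nor $s<N$.

**Theorem 4.5** (all estimators of a coefficient). *Let $s>1/r$. Fix $j\ge\tau$ and an interior $k$, and let*

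$$R_n=\inf_{\hat c}\ \sup_{f\in\mathcal F}\big(\mathbb E(\hat c-c_{j,k})^2\big)^{1/2},$$

*where the infimum is over all estimators based on (1.1).*

*(a) If $\phi\in H^\nu$, then $R_n=O(n^{-1/2})$. Otherwise $\sqrt nR_n\to\infty$.*

*(b) For $\theta\in(0,1)$ define $u_\theta$ by $1/u_\theta=\theta/2+(1-\theta)(1-1/r)$, and let*

$$\vartheta=\sup\big\{\theta\in(0,1):\ \sigma(u_\theta)>\theta\nu-(1-\theta)s\big\}.$$

*Then $R_n=O(n^{-\theta/2})$ for every $\theta<\vartheta$, and for no $\theta\in(\vartheta,1)$.*

*(c) For $m=0$ and the four-tap Daubechies wavelet, $R_n\asymp\sqrt{\ln n/n}$.*

**Remark 4.2.** These theorems delimit the method of [2]. They do not say that $h$ is harder to estimate than [2] claims, since a smoother wavelet can always be chosen.

**Perspectives.** Theorem 4.3 does not cover block rules or data-driven thresholds. The subpolynomial factors in Theorems 4.1(b), 4.2(b) and 4.5(b) are also left open.

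## 5. EXAMPLES

**Example 1** (four taps, $m=0$). Here $N=2$, $L=3$ and $b(z)=b_0+b_1z$, with $b_0=(1+\sqrt3)/2$ and $b_1=(1-\sqrt3)/2$. Formula (2.1) gives

$$\sigma(u)=1-\frac1u\log_2\frac{|b_0|^u+|b_1|^u}2 .\tag{5.1}$$

This function is strictly decreasing and $\sigma(2)=1$. Hence (B1) holds and $\gamma=2$. We also have

$$\operatorname{meas}\{|\phi'|>t\}\le Ct^{-2}.\tag{5.2}$$

To see this, note that the three functions $\phi(\cdot+k)|_{[0,1]}$ span a space containing the affine functions. Their derivatives therefore lie in the span of $1$ and a single function $v$.

For $x\in[0,1]$, the refinement equation gives $\phi'(x/2)=b_0\phi'(x)$ and $\phi'(3-x/2)=b_1\phi'(3-x)$. Neither end piece of $\phi'$ is zero, so neither is constant. It follows that $v((x+e)/2)=b_ev(x)+\text{const}_e$ for $e\in\{0,1\}$.

For $\xi$ uniform on $[0,1]$, the variable $V=v(\xi)$ thus solves $V\overset d=AV+B$. Here $(A,B)$ is bounded and independent of $V$, and $A$ is uniform on $\{b_0,b_1\}$. By [13, Theorem 4.1], $t^2\,\mathbb P(|V|>t)$ has a finite limit if $\mathbb EA^2=1$ and $\ln|A|$ is nonarithmetic. The first condition holds by computation. For the second, $b_0$ and $b_1$ have norm $-1/2$ in $\mathbb Q(\sqrt3)$, so $|b_0|^k|b_1|^l\ne1$ for $k,l\ge1$. This proves (5.2).

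For the same wavelet with $m=1$, $s=1$ and $r=\infty$, the exponent $\vartheta$ of Theorem 4.5 solves $\sigma(2/(2-\vartheta))=3\vartheta-1$, with $\sigma$ as in (5.1). Numerically, $\vartheta\approx0.695$.

**Example 2** (six taps, $m=0$). For $\varrho\in[0,3]$, take the mask $(1+z)^2b(z)/2$, where $b$ has degree at most three and

$$|b(e^{ix})|^2=1+2y+\varrho y^2(1-2y),\qquad y=\sin^2(x/2).$$

These masks define orthonormal wavelets [8, Chapter 6], with $N=2$ when $\varrho<3$.

*For $0<\varrho<3$ we have $\gamma>2$.* Let

$$\mathcal Lv(x)=|b(e^{ix/2})|^2v(x/2)+|b(-e^{ix/2})|^2v(x/2+\pi).$$

Then $\|b^{[j]}\|_{\ell_2}^2$ is $2^{-j}$ times the mean of $\mathcal L^j1$. The function $\mathcal L1(x)=4-\varrho\cos^2(x/2)$ equals $4$ only at $x=\pi$ modulo $2\pi$, so $\max\mathcal L^21<16$. By (2.1), $\sigma(2)>1$.

Next, let $A_e=(b_{2i-k+e})_{0\le i,k\le2}$ for $e\in\{0,1\}$. The entries of the products of $j$ such matrices list the coefficients of $b^{[j]}$, each a bounded number of times.

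*The six-tap coiflet has $2<\gamma<2.2$.* For this wavelet [8, Chapter 8],

$$(b_0,b_1,b_2,b_3)=\tfrac18\big(1-\sqrt7,\ 3+3\sqrt7,\ 7-3\sqrt7,\ \sqrt7-3\big),\qquad\varrho=2\sqrt7-5 .$$

The matrix $A_0$ has an eigenvalue $\mu>1.372$, which is a root of $\mu^2-\frac54\mu+\frac{\sqrt7-4}8$. Hence $\sigma(u)\le1+1/u-\log_2\mu$ and $\gamma\le1/\log_2\mu<2.2$. In particular $\omega<1/15$.

*Every value $\gamma=u\in(2,\infty)$ occurs.* Choose $b$ without zeros in the open unit disc, so that it depends continuously on $\varrho$. Let $F(\varrho)$ be the right side of (2.1) with $N=2$. The quantity $\lim j^{-1}\log\sum\|A_{e_1}\cdots A_{e_j}\|^u$ is continuous in $(A_0,A_1)$ by [18], so $F$ is continuous. By (5.1), $F(0)<1$.

At $\varrho=3$ we obtain the six-tap Daubechies function, which is in $\mathcal C^{1+\delta}$ for some $\delta\in(0,1)$ [9]. The coefficients of $2^{-j}(1-z^{2^j})^2\sum_lb^{[j]}_lz^l$ are the second differences of the sequence $2^j\int\phi(x)\phi(2^jx-l)dx$. Thus $\|b^{[j]}\|_{\ell_\infty}\le C2^{-j\delta}$ and $F(3)>1$.

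Some $\varrho\in(0,3)$ therefore has $\sigma(u)=1$. Since $\sigma(2)>1$, concavity gives $\gamma=u$.

**Example 3** (higher derivatives). The tabulated values of $\sigma(2)$ for Daubechies wavelets with $N=2,\dots,9$ are $1,\ 1.42,\ 1.78,\ 2.10,\ 2.39,\ 2.66,\ 2.91,\ 3.16$; see [12]. According to these values, the smallest $N$ for which (4.1) can be achieved is $3$, $5$ and $9$ for $m=0$, $1$ and $2$.

## 6. PROOFS

The positive constants $c$ and $C$ may change from line to line and do not depend on $n$, $j$, $k$ or $t$. Upper bounds are uniform over $\mathcal F$. We use the inequalities of Lévy, Rosenthal, von Bahr–Esseen, Bernstein and Berry–Esseen in their standard forms; see [19].

Boundedness and compact support give, for $\chi\in\{\phi,\psi\}$,

$$\Big\|\sum_kx_k\chi_{j,k}\Big\|_p^p\le C2^{j(p/2-1)}\sum_k|x_k|^p,\qquad 2^{j(p/2-1)}{\sum_k}'\,\Big|\int v\chi_{j,k}\Big|^p\le C\int_0^1|v|^p,\tag{6.1}$$

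where $\sum'$ is restricted to supports contained in $[0,1]$.

Let $S=\sum_{i=1}^n(W_i-\mathbb EW_i)$. The error of the coefficient (3.2) is $2^{j(\nu-1/2)}S/n_j$. An error of size $\lambda_j$ corresponds to $|S|=t_j$, where $t_j=\kappa\sqrt{n_j\ln n}$.

We begin with four auxiliary results. The first three assume (B1).

**Proposition 6.1.** *We have $\gamma>1$, and $\psi^{(\nu)}\in L_u$ for $1\le u<\gamma$. If $\gamma<\infty$, then, for $\chi\in\{\phi,\psi\}$,*

$$\operatorname{meas}\{|\chi^{(\nu)}|>t\}\ge ct^{-\gamma},\qquad t\ge1.$$

**Proposition 6.2.** *Let $p<\gamma$ and $n_j\ge2$. Then $\mathbb E|S|^p\le Cn_j^{p/2}$ if $\gamma>2$, and $\mathbb E|S|^p\le Cn_j^{p/u}$ if $p\le u<\gamma\le2$. In Example 1, $\mathbb E|S|^p\le C(n_j\ln n_j)^{p/2}$.*

**Proposition 6.3.** *Let $\gamma<\infty$, $f\in\mathcal F$ and $g(x_0)\ge g_0>0$. Suppose that $\chi_{j,k}$ is supported in $[x_0/3,x_0]$. Then*

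$$\mathbb P(|S|>t)\ge c\min(1,n_jt^{-\gamma}),\qquad t\ge1.\tag{6.2}$$

*If $\gamma=2$, then for every $K>0$ and all large $n_j$,*

$$\mathbb P\big(|S|>K\sqrt{n_j\ln n_j}\big)\ge c_K>0.\tag{6.3}$$

*The constants depend on $f$ only through $x_0$ and $g_0$.*

**Proposition 6.4.** *There is $c_0>0$ with the following property. Let $\eta\in\mathcal C^\nu$ be supported in $[1/8,7/8]$, with $\|\eta^{(\nu)}\|_{B^s_{r,q}}\le c_0$. Then $f=f_*+\eta'$ belongs to $\mathcal F$ and $g(3/4)\ge c$. Moreover, the chi-square divergence of $g$ from the density $g_*$ associated with $f_*$ is at most $C\|\eta\|_2^2$.*

*The norm condition holds for*

$$\eta=c_12^{-j(s+\nu)}\pi_\Lambda^{-1/r}\sum_{k\in\Lambda}\pm\,\zeta(2^j\cdot-k),\qquad\pi_\Lambda=2^{-j}\operatorname{card}\Lambda,\tag{6.4}$$

*where $\zeta\in\mathcal C^{\nu+\lfloor s\rfloor+1}$ is fixed and compactly supported, and $c_1$ is small enough.*

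**Proof of Proposition 6.1:** Let $\mathcal V\subset L_1([0,1])$ be the finite-dimensional space spanned by $1$ and the functions $v_k=\phi^{(\nu)}(\cdot+k)|_{[0,1]}$. By the refinement equation, $\mathcal V$ is invariant under the maps $Z_ev=v((\cdot+e)/2)$, $e\in\{0,1\}$.

These maps act on $\mathcal V$ modulo constants, which we norm by $[v]=\int_0^1|v-\int_0^1v|$. Operator norms refer to this quotient. If the quotient is trivial, then $\gamma=\infty$, so assume that it is not.

Let $\xi$ be uniform on $[0,1]$, with binary digits $e_1,e_2,\dots$, and let $\Pi_l=Z_{e_l}\cdots Z_{e_1}$. Given the first $l$ digits, $v(\xi)$ is distributed as $\Pi_lv$ evaluated at an independent uniform point. The martingale $M_l=\mathbb E(v(\xi)\mid e_1,\dots,e_l)$ therefore satisfies

$$[\Pi_lv]=\mathbb E\big(|v(\xi)-M_l|\ \big|\ e_1,\dots,e_l\big),\qquad|M_{l+1}-M_l|\le2[\Pi_lv].$$

We deduce that, for $1\le u<\infty$,

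$$\mathcal V\subset L_u\iff\mathbb E\|\Pi_l\|^u<1\text{ for some }l.\tag{6.5}$$

Indeed, if $\mathcal V\subset L_u$, martingale convergence and Jensen's inequality give $\mathbb E\|\Pi_l\|^u\to0$. Conversely, the sequence $\mathbb E\|\Pi_l\|^u$ is submultiplicative. If one term is below $1$, it decays geometrically, and the martingale increments are summable in $L_u$.

The right side of (6.5) is an open condition on $u$, and it holds at $u=1$. Thus $\gamma>1$, and $\|\Pi_l\|\to0$ in probability.

Now let $\gamma<\infty$. Put $a=\max(2,\|Z_0\|,\|Z_1\|)$ and

$$G(t)=\mathbb P\big(a\sup_{l\ge0}\|\Pi_l\|>t\big),\qquad t\ge a.$$

At the first $l$ with $a\|\Pi_l\|>t$ we have $\|\Pi_l\|\le t$, and the subsequent digits are independent of the past. Hence $G(tt')\le G(t)G(t')$ for $t,t'\ge a$.

Suppose that $G(t_0)<t_0^{-\gamma}$ for some $t_0\ge a$. Iterating shows that $\sup_l\|\Pi_l\|$ has a finite moment of some order $u>\gamma$. By dominated convergence, $\mathbb E\|\Pi_l\|^u\to0$. By (6.5), this contradicts the definition of $\gamma$. So $G(t)\ge t^{-\gamma}$ for all $t\ge a$.

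For $1<u<\gamma$, the $L_1$ and $L_u$ norms are equivalent on $\mathcal V$. The Paley–Zygmund inequality then gives $\mathbb P(|v(\xi)|\ge c[v])\ge c$ for every $v\in\mathcal V$. At the first $l$ with $a\|\Pi_l\|>t$, some $v_k$ has $[\Pi_lv_k]\ge ct$. Conditioning at that time gives

$$\sum_k\mathbb P(|v_k(\xi)|\ge ct)\ge cG(t),$$

which proves the tail bound for $\phi$.

Since $\psi$ is a finite combination of the $\phi(2\cdot-k)$, it inherits the integrability of $\phi^{(\nu)}$. In the other direction, $\phi(\cdot+k)$ lies in the closed span of the $\psi_{j,l}$ with $j<0$. The restrictions of these wavelets to $[0,1]$ lie in the finite-dimensional span of the $\phi(\cdot+l)|_{[0,1]}$. Hence $\phi(\cdot+k)|_{[0,1]}$ is a *finite* combination of them. This gives

$$\operatorname{meas}\{|\phi^{(\nu)}|>t\}\le C\operatorname{meas}\{|\psi^{(\nu)}|>t/C\},$$

and the tail bound for $\psi$ follows. □

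**Proof of Proposition 6.2:** Since $g\le C$,

$$n\,\mathbb E|W_1|^u\le Cn_j,\qquad1\le u<\gamma.\tag{6.6}$$

The first bound follows from Rosenthal's inequality of order $\max(p,2)$. The second follows from the von Bahr–Esseen inequality of order $u$.

In Example 1, (5.2) gives $n\,\mathbb P(|W_1|>t)\le Cn_j\min(1,t^{-2})$. Split $W_i$ according to whether $|W_i|\le\sqrt{n_j}$. The centred sum of the small parts has variance at most $Cn_j\ln n_j$. By the von Bahr–Esseen inequality, the centred sum of the large parts has $p$-th moment at most $Cn_j\,n_j^{(p-2)/2}=Cn_j^{p/2}$. □

**Proof of Proposition 6.3:** On the support of $\chi_{j,k}$ we have $y\ge x_0/3$ and $g(y)\ge g_0$. Since $\chi^{(m)}$ is bounded, Proposition 6.1 gives $\mathbb P(|W_1|>t)\ge c2^{-j}t^{-\gamma}$. Also $\mathbb P(W_1=0)\ge x_0/3$, because $g$ is nonincreasing.

Let $V_i=W_i-W_i'$, where $(W_i')$ is an independent copy of $(W_i)$. Then

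$$\mathbb P(|V_1|>t)\ge c2^{-j}t^{-\gamma},\qquad t\ge1.\tag{6.7}$$

Symmetrization and Lévy's inequality give

$$\mathbb P(|S|>t)\ge\tfrac12\,\mathbb P\Big(\Big|\sum_iV_i\Big|>2t\Big)\ge\tfrac14\,\mathbb P\big(\max_i|V_i|>2t\big),$$

and (6.2) follows.

Let $\gamma=2$, $B=\sqrt{n_j}$ and $V_i^\circ=V_i\mathbf 1_{\{|V_i|\le B\}}$. By (6.6), $\mathbb P(|V_1|>B)\le C2^{-j}/B$. With (6.7), this gives $\mathbb P(|V_1^\circ|>t)\ge c2^{-j}t^{-2}$ for $1\le t\le c\sqrt B$. Integrating,

$$\operatorname{Var}\Big(\sum_iV_i^\circ\Big)\ge cn_j\ln n_j .$$

The summands are bounded by $\sqrt{n_j}$, so the Berry–Esseen error for this sum is $O((\ln n_j)^{-1/2})$. Finally, $\sum V_i$ and $2\sum V_i^\circ-\sum V_i$ have the same law. Hence $\mathbb P(|\sum V_i|>x)\ge\frac12\mathbb P(|\sum V_i^\circ|>x)$, which proves (6.3). □

**Proof of Proposition 6.4:** Since $s>1/r$, we have $\|\eta'\|_\infty\le\|\eta^{(\nu)}\|_\infty\le Cc_0$. For small $c_0$, the function $f$ is therefore a density in $\mathcal F$.

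On $[0,7/8]$, both $g$ and $g_*$ are at least $\int_{7/8}^1f_*>0$. They coincide on $[7/8,1]$. Integration by parts gives

$$g(x)-g_*(x)=-\frac{\eta(x)}x+\int_x^1\frac{\eta(y)}{y^2}\,dy .$$

Thus $\|g-g_*\|_2\le C\|\eta\|_2$, and the chi-square bound follows.

For (6.4), bounded overlap gives $\|\eta^{(\nu+i)}\|_r\le Cc_12^{j(i-s)}$ for $0\le i\le l=\lfloor s\rfloor+1$. It remains to apply the interpolation inequality $\|v\|_{B^s_{r,q}}\le C\|v\|_r^{1-s/l}\|v\|_{W^l_r}^{s/l}$. □

The proofs of Theorems 4.1–4.3 share one family of *test densities*. Under (B1), $\psi^{(\nu)}$ is not almost everywhere zero. We can therefore choose $\zeta\in\mathcal C^\infty$ supported in $(0,L)$ with $\int\zeta^{(\nu)}\psi=1$.

Let $\Lambda_j$ be the set of interior indices that are multiples of $L$, so that $\pi_{\Lambda_j}\asymp1$. For nonempty $\Lambda\subset\Lambda_j$, the density $f_*+\eta'$ given by (6.4) has

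$$d_{j,k}=\pm c_12^{-j(s+1/2)}\pi_\Lambda^{-1/r}\quad(k\in\Lambda),\qquad 2^{j(p/2-1)}\sum_{k\in\Lambda}|d_{j,k}|^p=c_1^p\,2^{-jsp}\pi_\Lambda^{1-p/r}.\tag{6.8}$$

For $f_*$ itself, all interior $d_{j,k}$ vanish.

**Proof of Theorem 4.1:** By (2.2) and (6.1),

$$\mathcal R(\hat h_j,f)\le C2^{-js_*p}+C(2^{j\nu}/n_j)^p\max_k\mathbb E|S|^p.\tag{6.9}$$

Insert Proposition 6.2 and balance the two terms. This proves the sufficiency of $\gamma>\max(p,2)$ and the upper bounds in (b) and (c). For (b), let $u\uparrow\gamma$.

The estimator $\hat h_j$ is orthogonal to the $\psi_{j,k}$. Apply (6.1) and (6.8), first with $\Lambda=\Lambda_j$ and then with a singleton. This gives

$$\mathcal R(\hat h_j,\mathcal F)\ge c2^{-js_*p}.\tag{6.10}$$

Applying (6.1) to the interior $\phi_{j,k}$ gives

$$\mathcal R(\hat h_j,f_*)\ge c(2^{j\nu}/n_j)^p\min_{k\text{ interior}}\mathbb E|S|^p.\tag{6.11}$$

We use Proposition 6.3 with $x_0=3/4$. If $p\ge\gamma$, then (6.2) makes (6.11) infinite, which proves (a).

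Let $p<\gamma\le2$. If $n_j<1$, then (6.2) with $t=1$ bounds (6.11) below by a constant. If $n_j\ge1$, the choice $t=n_j^{1/\gamma}$ bounds it below by $c(2^{j(\nu+\beta)}n^{-\beta})^p$. Together with (6.10), this proves (b).

Let $\gamma=2$. The preceding bounds exceed a constant when $2^j>\sqrt n$. For $2^j\le\sqrt n$, (6.3) bounds (6.11) below by $c(2^{jD}\ln n/n)^{p/2}$. Together with (6.10), this proves (c).

The exponent in (b) is strictly increasing in $\beta$. So (a), (b) and (c) prove the necessity of $\gamma>\max(p,2)$. □

**Proof of Theorem 4.4:** Fix $u\in(2,\gamma)$ and let $Q=\sum_i|W_i-\overline W_i|$. By (6.6),

$$\mathbb EQ\le Cn_jB_j^{1-u}=Cn_j^{(3-u)/2}(\ln n)^{(u-1)/2}\le Cn_j^{1/u},\tag{6.12}$$

because $(3-u)/2<1/u$ and $n_j\ge\sqrt n$.

The sum $\overline S=\sum_i(\overline W_i-\mathbb EW_i)$ thus has mean $O(\sqrt{n_j})$ and variance $O(n_j)$. Bernstein's inequality gives

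$$\mathbb P\big(|\overline S-\mathbb E\overline S|>x\sqrt{n_j}\big)\le2\exp\Big(-\frac{cx^2}{1+x/\sqrt{\ln n}}\Big).$$

This proves (4.1). The bound for $\tilde h_{j_0}$ follows as in (6.9).

For real $d$, $x$ and $\lambda>0$, a check of cases gives

$$\big|x\mathbf 1_{\{|x|\ge\lambda\}}-d\big|\le2\min(|d|,\lambda)+3|x-d|\mathbf 1_{\{|x-d|>\lambda/2\}}.\tag{6.13}$$

Put $H_j=2^{j/2}\lambda_j\asymp2^{(j-j_1)D/2}$. We bound the risk of each level by (6.1) and add the levels by Minkowski's inequality.

By (2.2), the first term of (6.13) contributes at level $j$ at most $C\min(H_j,2^{-js})^p$ if $r\ge p$. If $r<p$, it contributes at most

$$C\min\big(H_j^p,\ 2^{-jsr}H_j^{p-r},\ 2^{-js_*p}\big).$$

In the last minimum, the first two terms balance at $2^j\asymp(n/\ln n)^{1/(2s+D)}$, and the last two at $2^j\asymp(n/\ln n)^{1/(2s-2/r+D)}$. In both cases the maximum over $j$ is therefore $O((\ln n/n)^{p\alpha})$. Unless $2rs=D(p-r)$, the bounds decay geometrically away from their maximum. In the exceptional case, summing $O(\ln n)$ levels costs at most $(\ln n)^p$.

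By (4.1) and the Cauchy–Schwarz inequality, the second term of (6.13) contributes $O(H_j^pn^{-c\kappa/2})$ at level $j$. The total is negligible for large $\kappa$.

The scaling coefficients contribute $O(n^{-p/2})$. The levels above $j_1$ contribute $O((\ln n/n)^{ps_*/D})$, and $s_*/D\ge\alpha$ because $s>1/r$. □

**Proof of Theorem 4.2:** (a) Choose $x_0>0$ with $g(x_0)>0$, and let $j=j_1$. For large $n$, at least $c2^j$ wavelets $\psi_{j,k}$ are supported in $[x_0/3,x_0]$.

By (2.2), $2^{j/2}\max_k|d_{j,k}|\to0$, whereas $H_j\asymp1$. So a coefficient with $|\hat d_{j,k}-d_{j,k}|>2\lambda_j$ is retained. By (6.1),

$$\mathcal R(\hat h_{hard},f)\ge c\min_k\mathbb E\big(|S/t_j|^p\,\mathbf 1_{\{|S|>2t_j\}}\big)\ge c\min_k\mathbb P(|S|>2t_j),$$

where $k$ ranges over these wavelets. By (6.2), the middle term is infinite when $p\ge\gamma$, and

$$\mathbb P(|S|>2t_j)\ge c\min\big(1,\ n_j^{1-\gamma/2}(\ln n)^{-\gamma/2}\big).$$

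Since $n_j\asymp n^{2\nu/D}(\ln n)^{1/D}$, this settles the case $\gamma\ne2$. For $\gamma=2$, use (6.3) and $\ln n_j\asymp\ln n$.

(b) Fix $u\in(\max(p,2),\gamma)$. Rosenthal's inequality for nonnegative variables, (6.6) and (6.12) give

$$\mathbb EQ^u\le C\big(n\mathbb E|W_1|^u+(\mathbb EQ)^u\big)\le Cn_j .$$

Since $|S|\le2\max(|\overline S|,Q)$, it follows that

$$\mathbb E\big(|S/t_j|^p\,\mathbf 1_{\{|S|>t_j/2\}}\big)\le C\big(n^{-c\kappa/2}+n_j^{1-u/2}\big).$$

The proof of Theorem 4.4 now applies, with an additional term $CH_j^pn_j^{1-u/2}$ at level $j\le j_1$. These terms add $O(n^{-\nu(u-2)/D})$ to the risk. Letting $u\uparrow\gamma$ gives the upper bound.

In view of (a), it remains to prove the lower bound $c(\ln n/n)^{p\alpha}$. Use the test densities with $\Lambda=\Lambda_j$, and then with a singleton. In each case choose $j$ so that $2^{-js}\pi_\Lambda^{-1/r}\asymp H_j$, and take $c_1$ so small that $|d_{j,k}|\le\lambda_j/2$ on $\Lambda$. Whether such a coefficient is retained or not, its error is at least $|d_{j,k}|$. By (6.1) and (6.8), the two choices give the two exponents in the definition of $\alpha$. □

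**Proof of Theorem 4.3:** Fix a small $\delta>0$ and let $2^j\asymp n^{1/(2s+D)-\delta}$. Let $f_+$ and $f_-$ be the test densities with $r=\infty$, $\Lambda=\Lambda_j$, and all signs equal to $+$ or to $-$. On $\Lambda_j$ their coefficients are $\pm d$, where $d=c_12^{-j(s+1/2)}$.

An error of size $d$ corresponds to $|S|=t$, with

$$t=c_1n_j2^{-j(s+\nu)}\asymp n^{\delta(s+D/2)}\sqrt{n_j}.$$

Since $\gamma\ge2$, Proposition 6.2 gives $\mathbb E|S|\le n_j^{1/2+o(1)}$. Thus $\mathbb P(|S|>t)\le1/2$ for large $n$.

Call $k\in\Lambda_j$ *bad* if $T_{n,j,k}(2d)<d/2$ or $T_{n,j,k}(-2d)>-d/2$. By monotonicity, a bad coefficient has error at least $d/2$ with probability at least $1/2$, under $f_+$ or under $f_-$. If half of $\Lambda_j$ were bad, (6.1) would give

$$\mathcal R(\hat h,f_+)+\mathcal R(\hat h,f_-)\ge c2^{-jsp}\asymp n^{-ps/(2s+D)+\delta sp}.$$

This contradicts the hypothesis for large $n$.

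Under $f_*$, an index that is not bad has error at least $d/2$ whenever $|\hat d_{j,k}|>2d$. By (6.1) and (6.2),

$$\mathcal R(\hat h,f_*)\ge c2^{-jsp}n_jt^{-\gamma}\ge c\,n^{-\frac{ps+(\gamma-2)(s+\nu)}{2s+D}-C\delta},$$

where $C$ does not depend on $\delta$. Let $\delta\to0$. □

**Proof of Theorem 4.5:** Write $\chi=\phi_{j,k}$. In this proof $j$ and $k$ are fixed, and constants may depend on them. Proposition 6.4 and Le Cam's two-point bound give

$$R_n\ge c\,\Big|\int\eta^{(\nu)}\chi\Big|\tag{6.14}$$

for every $\eta$ as in that proposition with $\|\eta\|_2\le n^{-1/2}$.

(a) If $\phi\in H^\nu$, the estimator (3.1) has variance $O(1/n)$. Otherwise, $\int\eta_0^{(\nu)}\chi$ is unbounded over smooth $\eta_0$ supported in $(1/8,7/8)$ with $\|\eta_0\|_2=1$. For each such $\eta_0$, (6.14) applies to $\eta=n^{-1/2}\eta_0$ once $n$ is large. Hence $\sqrt nR_n\to\infty$.

(b) The function $\theta\mapsto\sigma(u_\theta)-\theta\nu+(1-\theta)s$ is concave, and its limit at $0$ is at least $s$. It is therefore positive on $(0,\vartheta)$ and negative on $(\vartheta,1)$.

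Take an auxiliary compactly supported orthonormal wavelet basis $(\Psi_{i,l})$, with the scaling functions included as its coarsest level. Let its regularity and its number of vanishing moments exceed $N+s+\nu+1$. Put $w_{i,l}=2^{i/2}|\int\chi\Psi_{i,l}|$. These numbers are bounded, and

$$\sigma(u)=\sup\Big\{t:\ \sum_{i,l}2^{-i}(2^{it}w_{i,l})^u<\infty\Big\}.\tag{6.15}$$

*Upper bound.* Let $0<\theta<\vartheta$ and $u=u_\theta$. We split $\chi$ as in real interpolation. Choose $s'\in(0,s)$ so close to $s$ that the numbers

$$z_{i,l}=(2^{i\nu}w_{i,l})^\theta(2^{-is'}w_{i,l})^{1-\theta}$$

satisfy $\sum2^{-i}z_{i,l}^u<\infty$. Let $\chi_1$ be the part of the expansion of $\chi$ on which

$$2^{i\nu}w_{i,l}\le n^{(1-\theta)/2}z_{i,l}^{u/2}.$$

Then $\|\chi_1\|_{H^\nu}^2\le Cn^{1-\theta}$, so (3.1) applied to $\chi_1$ has variance at most $Cn^{-\theta}$.

On the remaining indices, $2^{-is'}w_{i,l}\le n^{-\theta/2}z_{i,l}^{u(1-1/r)}$. Hölder's inequality bounds the bias by

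$$\Big|\int h(\chi-\chi_1)\Big|\le Cn^{-\theta/2}\|h\|_{B^{s'}_{r,r}}\Big(\sum2^{-i}z_{i,l}^u\Big)^{1-1/r}\le Cn^{-\theta/2}.$$

*Lower bound.* Suppose that $R_n\le Cn^{-\theta/2}$ for all $n$, with $\theta\in(0,1)$. Put $u=u_\theta$ and $\sigma_0=\theta\nu-(1-\theta)s$. Take a large level $i$ and $t>0$ such that $\Lambda=\{l:w_{i,l}>t\}$ is nonempty.

Use (6.4) at level $i$, with $\zeta$ the compactly supported $\nu$-th primitive of $\Psi$ and with the signs of $\int\chi\Psi_{i,l}$. Then $\eta$ is supported in $[1/8,7/8]$, and

$$\int\eta^{(\nu)}\chi\ge c_12^{-is}\pi_\Lambda^{1-1/r}t,\qquad\|\eta\|_2\le\varepsilon:=C2^{-i(s+\nu)}\pi_\Lambda^{1/2-1/r}\le1.$$

The last inequality uses $2^{-i}\le\pi_\Lambda\le1$ and $s>1/r$. Applying (6.14) with $n=\lfloor\varepsilon^{-2}\rfloor$ gives $2^{-is}\pi_\Lambda^{1-1/r}t\le C\varepsilon^\theta$, that is,

$$2^{-i}\operatorname{card}\{l:w_{i,l}>t\}\le C(2^{i\sigma_0}t)^{-u}.$$

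The left side is at most $1$ and vanishes for $t>C$. Integration in $t$ gives $\sum_l2^{-i}(2^{i\sigma_0}w_{i,l})^u\le Ci$. By (6.15), $\sigma(u)\ge\sigma_0$, so $\theta\le\vartheta$.

(c) Clip the $W_i$ at $\pm\sqrt n$. By (5.2), the resulting estimator has bias $O(n^{-1/2})$ and variance $O(\ln n/n)$.

For the lower bound, let $v_B$ be $\chi'$ clipped at $\pm B$, and let $I_B=\int v_B^2$. By Proposition 6.1, $\int v_B\chi'\ge I_B\ge c\ln B$.

Let $K_w$ be a smooth, even, compactly supported probability kernel rescaled to width $w$. Since $\sigma(1)>1$, there is $\delta>0$ with $\|\chi'-\chi'*K_w\|_1\le Cw^\delta$. Set

$$w=B^{-1/\delta},\qquad\eta=(nI_B)^{-1/2}\,v_B*K_w .$$

Then $\|\eta\|_2\le n^{-1/2}$ and $\|\eta'\|_{B^s_{r,q}}\le Cn^{-1/2}Bw^{-s-2}$. If $B$ is a sufficiently small power of $n$, then (6.14) applies for large $n$. It gives

$$R_n\ge c\Big|\int\eta\chi'\Big|\ge c\,\frac{I_B-C}{\sqrt{nI_B}}\ge c\sqrt{\frac{\ln n}n}.\qquad\square$$
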